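# When Can Any Classifier Be Robust to a Union of Perturbation Types? Gaussian Isoperimetry up to a Subpolynomial Factor

Claude

*Autonomous unpublished manuscript*

## Abstract

Isoperimetric inequalities limit the robustness of every classifier against a norm ball or a budget of pixels. We prove such an inequality for an arbitrary compact union of symmetric convex perturbation types, with no restriction on the number of types. The adversary's budget is the number of perturbations that it may add together.

For standard Gaussian data in dimension $d$, the best robustness of a balanced classifier is determined, up to a factor $d^{o(1)}$, by a covering condition that involves only convex bodies. A two-stage classifier, which selects a perturbation type and then applies a convex test, attains the bound. The converse allows the adversary one extra $\ell_2$ perturbation of inverse-polynomial size. It also holds for Lipschitz generative models with added Gaussian noise.

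We deduce an analogous result for independent features under any family of editable sets. As an application, rewriting one $n^{2/3+o(1)}\times n^{2/3+o(1)}$ submatrix suffices to fool every balanced classifier of $n\times n$ images with independent pixels. The exponent $2/3$ is optimal.

## 1 INTRODUCTION

A model that resists one kind of perturbation may fail against another [Tramèr and Boneh, 2019]. Maini et al. [2022] address this with PROTECTOR, which predicts the perturbation type and passes the input to a specialist. They analyze it on two Gaussian classes under $\ell_1$ and $\ell_\infty$ attacks. Their analysis rests on a tension: an attack that is strong enough to succeed tends to reveal its type.

This raises two questions. Against which unions of types can *any* classifier be robust? And could some other principle do much better than recognizing the attack?

For one convex type, the Gaussian isoperimetric inequality gives the answer: halfspaces are optimal. Many threat models, however, are unions of very many types, such as one for each set of pixels or each subspace in a family. The convex hull of such a union can be misleading. If the adversary may change one pixel by a very large amount, the hull contains a very large ball. Yet the majority of the pixel signs withstands on the order of $\sqrt d$ such changes.

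We answer both questions up to a subpolynomial factor, for adversaries that may use a different type at each step. Our contributions are as follows.

- For any compact union of symmetric convex types, we define a *covering budget* $\kappa$ using convex bodies alone. On standard Gaussian data, a balanced two-stage classifier withstands $\lfloor(\kappa-1)/1000\rfloor$ steps. No balanced classifier withstands $\kappa d^{o(1)}$ steps together with an $\ell_2$ perturbation of inverse-polynomial size (Theorem 1).
- When each type rewrites a set of features, the same upper bound holds for all product distributions, without the $\ell_2$ perturbation. It is tight up to $d^{o(1)}$ on the Boolean cube (Theorem 2).
- For images with independent pixels, we determine the exponent of the submatrix size at which every balanced classifier fails (Theorem 3).

## 2 RELATED WORK

**Limits on every classifier.** Gilmer et al. [2018], Fawzi et al. [2018], Shafahi et al. [2019] and Mahloujifar et al. [2019] derive adversarial examples from concentration of measure. They use known inequalities for norms and for the Hamming distance [Harper, 1966, Sudakov and Tsirelson, 1974, Borell, 1975]. Our task is to determine the concentration itself. We know of no earlier characterization for general non-convex perturbation sets.

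**Multiple and non-convex perturbation types.** Tramèr and Boneh [2019] study unions of types, as well as attacks that combine them. For two Gaussian classes, Bhagoji et al. [2019] find the optimal robust risk under a symmetric convex threat, and Delgosha et al. [2021] treat sparse attacks. These works fix the labels, whereas our upper bound covers all labelings.

**Convex certificates.** Mendelson et al. [2024] show that an adaptive perturbation of a Gaussian sample is detectable when a large convex body avoids the perturbation set. Our $\kappa$ is a relative of their focused width. They conjectured a converse up to constants, which Huang [2026] disproved with a $\sqrt{\log d}$ gap. Hua et al. [2026] prove that a sum of three large sets contains a large convex body, up to a constant dilation. Robustness concerns the difference of *two* large sets, for which the corresponding statement is false [Talagrand, 1995]. We get around this obstruction by composing attacks.

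**Tools.** Lemma 1 adapts a minimax argument of Dadush et al. [2019]. Lemma 2 is a low-information decomposition in the spirit of Eldan [2020]. It uses the information bottleneck objective [Tishby et al., 1999] and the link between convex envelopes and maximal correlation [Anantharam et al., 2013]. The expansion in Lemma 4 follows the construction of Stein kernels by Courtade et al. [2019] and Fathi [2021]. The final martingale estimate is of the kind used for Bloch functions [Makarov, 1985].

## 3 ROBUSTNESS TO A UNION OF PERTURBATION TYPES

### 3.1 PROBLEM SETTING

**Setup.** Let $d\ge3$. We write $|\cdot|$ for the Euclidean norm, $B$ for its closed unit ball, and $Z\sim\gamma=\mathcal N(0,I_d)$. The symbol $Q_d$ denotes a factor of the form
$$Q_d=\exp\big(C_0\sqrt{\log d\,\log\log d}\big)=d^{o(1)}.$$
Here $C_0$ is a universal constant, which may increase from one occurrence to the next.

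**Threat model.** A *perturbation type* is a convex set $K_i=-K_i$. A *threat model* is a union $\Delta=\bigcup_iK_i$ that is compact and spans $\mathbb R^d$. The number of types may be infinite. An adversary with $r$ steps sees the input and adds an element of
$$\Delta_r=\Delta+\dots+\Delta\quad(r\text{ terms}),\qquad\Delta_0=\{0\}.$$
For a norm ball, $r$ scales the radius. For single-pixel changes, it counts the changes.

**Covering budget.** Let $\mathcal C$ be the family of compact convex sets $C=-C$ with $\gamma(C)\ge0.99$. Define
$$\kappa=\min\{r\ge1:\ 5B\subseteq C+\Delta_r\ \text{ for every }C\in\mathcal C\}.\tag{1}$$
With $\kappa$ steps, the adversary can imitate any shift of length 5, up to a remainder that passes any prescribed convex test for noise.

### 3.2 THE COVERING BUDGET DETERMINES ROBUSTNESS

**Theorem 1.** *Let $\Delta$ be any threat model.*

*(a) There is a set $A=x_0+C+\Delta_t$, with $C\in\mathcal C$ and $\gamma(A)=1/2$, that has the following property. With probability at least $0.99$, no attack of $\lfloor(\kappa-1)/1000\rfloor$ steps changes whether $Z$ belongs to $A$.*

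*(b) Let $\mathbf x=g(Z')+Z$, where $g$ is $L$-Lipschitz and $Z'$ is an independent standard Gaussian vector of any dimension. Let $0<p\le1/2$ and $0<\eta\le1$. If $A$ is Borel and $\mathbb P(\mathbf x\in A)\ge p$, then*
$$\mathbb P(\mathbf x\in A+\Delta_r+\eta B)\ge1-p$$
*for every integer*
$$r\ge\kappa\,Q_d\sqrt{\big(L^2+\log(2/\eta)\big)\log(1/p)}.$$

Take $g=0$, constant $p$ and $\eta=d^{-100}$, and apply (b) to both decision regions of a balanced classifier. Its prediction can then be changed on all but a $2p$ fraction of inputs, with $\kappa d^{o(1)}$ steps and a negligible $\ell_2$ perturbation. Part (a) shows that this is tight up to the factor $d^{o(1)}$.

If $\Delta$ is convex with inradius $\varrho\le1$, truncated slabs show that $2/\varrho\le\kappa\le\lceil5/\varrho\rceil$. This is the classical scale.

### 3.3 TWO STAGES ARE NEARLY OPTIMAL

The classifier in (a) is a pipeline. Its first stage chooses the composite type $K=K_{i_1}+\dots+K_{i_t}$ closest to $x-x_0$ in the norm with unit ball $C$. Its second stage applies the specialist for that type, which tests membership in the convex set $x_0+C+K$.

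Thus categorizing the perturbation is a nearly optimal principle for every threat model in this setting. Neighborhoods of convex bodies take the place that halfspaces have in the classical inequality.

## 4 EDITING INDEPENDENT FEATURES

Let $\mathcal S$ be any family of subsets of $[d]$ whose union is $[d]$. In one step, the adversary rewrites the features in one member of $\mathcal S$. Let $\operatorname{dist}_{\mathcal S}(x,x')$ be the least number of members needed to cover $\{i:x_i\ne x_i'\}$. Define $\kappa$ by (1) for the types
$$K_S=\{\delta\in[-1,1]^d:\operatorname{supp}\delta\subseteq S\},\qquad S\in\mathcal S.$$

**Theorem 2.** *There is a universal $c>0$ such that the following hold for every such $\mathcal S$.*

*(a) There are two subsets of $\{-1,1\}^d$, each of uniform measure at least $c$, at distance at least $c\kappa$.*

*(b) Let $\mathbf x$ have independent coordinates in standard Borel spaces, and let $0<p\le1/2$. If $A$ is Borel and $\mathbb P(\mathbf x\in A)\ge p$, then with probability at least $1-p$,*
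$$\operatorname{dist}_{\mathcal S}(\mathbf x,A)\le\kappa\,Q_d\sqrt{\log(1/p)}.$$

Condition (1) can be checked by elementary sampling arguments. We illustrate this with submatrices, whose rows and columns need not be contiguous.

**Theorem 3.** *Fix $0<p\le1/2$. Let $\mathbf x$ be an $n\times n$ array of independent entries, and let $A$ be a Borel set with $\mathbb P(\mathbf x\in A)\ge p$. With probability at least $1-p$, the array can be moved into $A$ by rewriting a single submatrix with at most $n^{2/3+o(1)}$ rows and columns.*

*Conversely, for uniform $\pm1$ entries and large $n$, there are two events of probability at least $0.49$ that cannot be connected by rewriting a submatrix with at most $c\,n^{2/3}/(\log n)^{1/3}$ rows and columns. Here $c>0$ is universal.*

By comparison, Harper's inequality changes about $n$ entries, which may touch every row and column. Applying Theorem 3 to events that depend only on the upper triangle gives a statement about graphs. Any property of $G(n,1/2)$ with probability at least $0.01$ can be reached, with probability $0.99$, by rewiring edges *inside* one set of $n^{2/3+o(1)}$ vertices.

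## 5 CONCLUSION

On Gaussian data, whether any balanced classifier can resist a union of perturbation types reduces, up to $d^{o(1)}$, to a question about convex bodies. A two-stage pipeline is optimal to the same accuracy.

The attacks in our proofs are not claimed to be efficient. We have not shown that $Q_d$ is the best possible factor, or that the term $\eta B$ in Theorem 1 is necessary.

## A PRELIMINARIES

**Sets.** The sets $\Delta_r$ are compact and increasing, and $\alpha\Delta_r\subseteq\Delta_r$ for $|\alpha|\le1$. The neighborhoods of Borel sets that we use are analytic, and hence measurable. Every $C\in\mathcal C$ contains $B$, since otherwise it would lie in a slab of half-width 1.

**Smoothing.** For a bounded Borel function $H$, put $H_s(x)=\mathbb EH(x+sZ)$. Then $|\nabla H_s|\le\sup|H|/s$. Tensors carry the Euclidean norm of their entries. If $H$ is $\Lambda$-Lipschitz, then
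$$|\nabla^{j+1}H_s|\le\Lambda\sqrt{j!}\,s^{-j}.\tag{2}$$
This follows by applying Bessel's inequality to the degree-$j$ Hermite coefficients of $z\mapsto\partial_iH(x+sz)$ and summing over $i$.

**Stability.** We call $H$ *$D$-stable along $y$* if
$$|H(x+\alpha y)-H(x)|\le D\quad\text{for all }x\in\mathbb R^d,\ |\alpha|\le1.$$
We call $H$ *$\Delta$-stable* if it is 1-stable along every point of $\Delta$. Smoothing preserves stability and Lipschitz bounds.

**A sampling bound.** Let $\|\cdot\|_C$ be the norm with unit ball $C\in\mathcal C$. It is 1-Lipschitz and has Gaussian median at most 1, so $\mathbb E\|Z\|_C\le2$.

Let $v_i$ be orthogonal vectors and $\xi_i\in[0,1]$ independent variables. Symmetrization, the contraction principle and the comparison of random signs with Gaussians give
$$\mathbb E\Big\|\sum_i(\xi_i-\mathbb E\xi_i)v_i\Big\|_C\le\sqrt{\pi/2}\,\max_i|v_i|\;\mathbb E\|Z\|_C\le3\max_i|v_i|.\tag{3}$$

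## B ROBUSTNESS OF THE TWO-STAGE CLASSIFIER (THEOREM 1a)

We construct nested decision regions, select one whose boundary layer has little mass, and translate it until it is balanced.

**Nested regions.** Put $r=\kappa-1$ and $\ell=\lfloor r/1000\rfloor$. If $\ell=0$, a suitable translate of any $C\in\mathcal C$ suffices. Otherwise, (1) gives $C\in\mathcal C$ and $|\mu|\le5$ with $\mu\notin C+\Delta_r$. Set
$$A_t=\mu+C+\Delta_t,\qquad0\le t\le r.$$
Each $A_t$ contains $\mu+C$. Each misses $-\mu+C$, since a common point would give $\mu\in C+\frac12\Delta_r$.

**A light boundary layer.** Let $\gamma_\lambda=\mathcal N(\lambda\mu,I_d)$ for $|\lambda|\le1$. The pointwise supremum of their densities has integral $1+2|\mu|/\sqrt{2\pi}<5$. The 500 layers $A_{2i\ell}\setminus A_{2(i-1)\ell}$, $1\le i\le500$, are disjoint. One of them, say $A_{t+\ell}\setminus A_{t-\ell}$, therefore has mass at most $0.01$ under every $\gamma_\lambda$. Outside this layer, $\ell$ steps cannot change membership in $A_t$.

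**Balancing.** We have $\gamma_1(A_t)\ge0.99$ and $\gamma_{-1}(A_t)\le0.01$. By continuity, $\gamma_\lambda(A_t)=1/2$ for some $\lambda$. The set $A=A_t-\lambda\mu$ proves Theorem 1(a). ∎

## C VULNERABILITY OF EVERY CLASSIFIER (THEOREM 1b)

Our goal is to show that a $\Delta$-stable function has a small Euclidean gradient after smoothing. In Appendix C.1 we find a random attack that equals a given shift plus a subgaussian remainder. This remainder may be long and easy to detect. In Appendix C.2 we split its law into components that satisfy a Poincaré inequality after smoothing. In Appendix C.3 we combine independent attacks from one component so that only their mean remains visible. Appendix C.4 repeats these two steps until the remainder is short. Finally, Appendix C.5 turns the gradient bound into concentration.

### C.1 IMITATING A SHIFT

**Lemma 1.** *For every $\mu$ with $|\mu|=5$, there is a finitely supported random vector $X$ with $\mu-X\in\Delta_\kappa$, $|X|\le40\sqrt d$, and*
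$$\mathbb Ee^{\langle\xi,X\rangle}\le300\,e^{|\xi|^2/2}\quad\text{for all }\xi\in\mathbb R^d.$$

*Proof.* By (1), the set $\mu+\Delta_\kappa$ meets every member of $\mathcal C$. In particular, $T=(\mu+\Delta_\kappa)\cap40\sqrt d\,B$ is nonempty. Choose $\theta>0$ with $0.992(1-\theta)^d\ge0.99$, and let $T'\subseteq T$ be a finite $\theta$-net.

Suppose that no law on $T'$ satisfies the inequality. By compactness of the simplex, finitely many vectors $\xi$ witness all the failures. The minimax theorem then gives a convex combination $\varphi$ of functions $x\mapsto e^{\langle\xi,x\rangle-|\xi|^2/2}$ with $\varphi>300$ on $T'$.

The function $\varphi$ is convex and $\mathbb E\varphi(Z)=1$. Hence
$$C=\{x:\ |x|\le40\sqrt d,\ \varphi(x)\le300,\ \varphi(-x)\le300\}$$
is compact, symmetric and convex, and misses $T'$. Markov's inequality gives $\gamma(C)\ge1-\frac1{1600}-\frac2{300}>0.992$.

Since $\gamma((1-\theta)C)\ge(1-\theta)^d\gamma(C)$, the set $(1-\theta)C$ belongs to $\mathcal C$. It therefore contains a point of $T$. Some point of $T'$ then lies in $(1-\theta)C+\theta B\subseteq C$, a contradiction. ∎

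**Conditional means.** Suppose that $\mathbb Ee^{\langle\xi,X\rangle}\le300e^{\varepsilon^2|\xi|^2/2}$ for all $\xi$, and let $U$ be finitely valued. By Jensen's inequality, $\mathbb E[X\mid U]$ satisfies the same bound.

If a law with mean $a$ has relative entropy $k$ with respect to the law of $X$, the entropy inequality gives $\langle\xi,a\rangle\le k+\log300+\varepsilon^2|\xi|^2/2$. Taking $\xi=a/\varepsilon^2$ gives $|a|^2\le2\varepsilon^2(k+6)$. Therefore
$$|\mathbb EX|\le3.5\,\varepsilon,\qquad\mathbb E\big|\mathbb E[X\mid U]\big|^2\le2\varepsilon^2\big(I(X;U)+6\big),\tag{4}$$
where $I$ is mutual information.

### C.2 DECOMPOSING THE ATTACK

Call a finitely supported vector $Y$, or its law, *$\beta$-regular* if
$$\operatorname{Var}f(Y+\beta Z)\le2\beta^2\,\mathbb E|\nabla f(Y+\beta Z)|^2\tag{5}$$
for every smooth $f$ with bounded gradient, where $Z$ is independent of $Y$. Translation and negation preserve this property.

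**Lemma 2.** *Let $X$ be finitely supported and $\beta>0$. There is a finitely valued $U$ with $I(X;U)\le\mathbb E|X|^2/\beta^2$ such that every conditional law of $X$ given $U$ is $\beta$-regular.*

*Proof.* For a law $\rho$ on the support of $X$, let $\Phi(\rho)$ be half its Shannon entropy minus the differential entropy of $\rho*\mathcal N(0,\beta^2I_d)$. Among finite decompositions $\sum_up_u\rho_u$ of the law of $X$, choose one that maximizes $\sum_up_u\Phi(\rho_u)$. A maximizer exists because $\Phi$ is continuous, so the convex hull of its graph is compact.

Let $U$ be the component index, and put $W=X+\beta Z$ with $Z$ independent of $(X,U)$. The gain over the trivial decomposition is $I(U;W)-\frac12I(U;X)\ge0$. Thus
$$I(U;X)\le2I(U;W)\le2I(X;W)\le\mathbb E|X|^2/\beta^2.$$

Now let $X$ have the law $\rho$ of one component, and let $\psi(X)$ have mean zero. For small $t$, split $\rho$ equally into $(1+t\psi)\rho$ and $(1-t\psi)\rho$. The gain is
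$$\frac{t^2}2\Big(\mathbb E\big[\mathbb E[\psi\mid W]^2\big]-\tfrac12\mathbb E\psi^2\Big)+O(t^4).$$
It cannot be positive, so $\|\mathbb E[\psi\mid W]\|_{L^2}\le\|\psi\|_{L^2}/\sqrt2$.

Given $f$ with $\mathbb Ef(W)=0$, take $\psi=\mathbb E[f(W)\mid X]$. Then $\mathbb E\psi^2=\mathbb E\big[f(W)\,\mathbb E[\psi\mid W]\big]$, and Cauchy–Schwarz gives $\mathbb E\psi^2\le\frac12\operatorname{Var}f(W)$. By the Gaussian Poincaré inequality,
$$\operatorname{Var}f(W)=\mathbb E\operatorname{Var}(f(W)\mid X)+\mathbb E\psi^2\le\beta^2\mathbb E|\nabla f(W)|^2+\tfrac12\operatorname{Var}f(W).$$
This is (5). ∎

### C.3 REPLACING A REGULAR ATTACK BY ITS MEAN

We first construct coefficients whose sum moves while their higher power sums stay fixed.

**Lemma 3.** *For every even $j\ge2$, there are continuously differentiable $\lambda_1,\dots,\lambda_j:[0,1]\to\mathbb R$ with $|\lambda_i|\le9j^2$, $|\lambda_i'|\le2$, and*
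$$\sum_i\lambda_i(u)=u,\qquad\sum_i\lambda_i'(u)\lambda_i(u)^m=0\quad(1\le m\le j-1).\tag{6}$$

*Proof.* Write $j=2n$. For distinct nodes $z_1,\dots,z_j$, let $w_i(z)=\prod_{l\ne i}z_l/(z_l-z_i)$. Lagrange interpolation at zero gives $\sum_iw_i=1$ and $\sum_iw_iz_i^m=0$ for $1\le m<j$.

Start from the nodes $\pm1,\dots,\pm n$. The weight at $\pm a$ has absolute value $n!^2/((n-a)!(n+a)!)\le1$. Move each node by at most $\theta=1/(16n)$. The absolute value of each factor of $w_i$ is then multiplied by at most $(1+\theta)/(1-2\theta)\le1+4\theta$. So $|w_i|\le(1+4\theta)^{2n}<2$ throughout this box.

The solution of $z'=w(z)$ therefore stays in the box up to time $1/(32n)$. Take $\lambda(u)=32n\,z(u/(32n))$. Then $|\lambda_i|\le32n^2+2\le9j^2$, and the other claims follow from the properties of $w$. ∎

**Lemma 4.** *Let $Y$ be $\beta$-regular with mean $a$. Let $H$ be bounded, $\Lambda$-Lipschitz, and $D$-stable along every point in the support of $Y$. For even $j\ge2$ and $s=100j^3\beta$, the function $H_s$ is $D'$-stable along $a$, where*
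$$D'=18j^3D+\beta\Lambda\sqrt d\,e^{-j}.$$

*Proof.* Put $V=Y-a+\beta Z$. It is centered, and (5) gives $\mathbb E|V|^2\le2\beta^2d$.

**An expansion.** We define tensor-valued functions $\tau_m$ of $V$, starting from $\tau_0=V$. Let $f$ be smooth with bounded gradient and take values in the same space as $\tau_m$. Applying (5) to each entry gives
$$\big|\mathbb E\langle\tau_m-\mathbb E\tau_m,f(V)\rangle\big|\le\sqrt2\beta\,\|\tau_m\|_{L^2}\|\nabla f(V)\|_{L^2}.$$
The Riesz representation theorem, on the closure of these gradients, yields $\tau_{m+1}$ with
$$\mathbb E\langle\tau_m,f(V)\rangle=\langle\mathbb E\tau_m,\mathbb Ef(V)\rangle+\mathbb E\langle\tau_{m+1},\nabla f(V)\rangle$$
and $\|\tau_{m+1}\|_{L^2}\le\sqrt2\beta\|\tau_m\|_{L^2}$. Iterating, for every smooth $f:\mathbb R^d\to\mathbb R^d$ with bounded derivatives,
$$\mathbb E\langle V,f(V)\rangle=\sum_{m=1}^{j-1}\langle\mathbb E\tau_m,\mathbb E\nabla^mf(V)\rangle+\mathbb E\langle\tau_j,\nabla^jf(V)\rangle.\tag{7}$$

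**A path of composed attacks.** Fix $x$ and $|\alpha|\le1$. Let $(Y_i,V_i)$, $1\le i\le j$, be independent copies of $(Y,V)$. By (6) with $m=1$, the number $v=\alpha^2\beta^2\sum_i\lambda_i(u)^2$ does not depend on $u$. Since $v\le81j^5\beta^2$, we have $\sigma:=\sqrt{s^2-v}\ge99j^3\beta$. Define
$$W_u=x+\alpha\sum_i\lambda_i(u)V_i,\qquad\Psi(u)=\mathbb EH_\sigma(W_u).$$
Integrating out the Gaussian parts of the $V_i$ gives
$$\Psi(u)=\mathbb EH_s\Big(x-\alpha ua+\alpha\sum_i\lambda_i(u)Y_i\Big).$$
Each term $\alpha\lambda_i(u)Y_i$ can be removed in $9j^2$ moves, each of which changes $H_s$ by at most $D$. Hence
$$|\Psi(u)-H_s(x-\alpha ua)|\le9j^3D.\tag{8}$$

**Cancellation.** We have $\Psi'(u)=\alpha\sum_i\lambda_i'\,\mathbb E\langle V_i,\nabla H_\sigma(W_u)\rangle$. Apply (7) to $V_i$ with the other copies fixed, and then average over those copies. For $1\le m<j$, the terms of order $m$ add up to
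$$\alpha^{m+1}\Big(\sum_i\lambda_i'\lambda_i^m\Big)\big\langle\mathbb E\tau_m,\mathbb E\nabla^{m+1}H_\sigma(W_u)\big\rangle,$$
which vanishes by (6). Only the remainders survive. By (2) and $j!\le j^j$,
$$|\Psi'(u)|\le2j\,(9j^2)^j(\sqrt2\beta)^j\beta\sqrt{2d}\,\frac{\Lambda\sqrt{j!}}{\sigma^j}\le2\sqrt2\,j\,(0.13)^j\beta\Lambda\sqrt d\le\beta\Lambda\sqrt d\,e^{-j}.$$
Together with (8) at $u=0$ and $u=1$, this gives $|H_s(x-\alpha a)-H_s(x)|\le D'$. ∎

### C.4 BOUNDING THE GRADIENT

**Lemma 5.** *If $H$ is bounded, $\Delta$-stable and $\Lambda$-Lipschitz, then $|\nabla H_{1/2}|\le\kappa Q_d+\Lambda/4$ everywhere.*

*Proof.* Let $N=\max(d,d_0)$ for a large universal constant $d_0$. Set
$$\omega=\sqrt{\log N\log\log N},\qquad j=2\lceil\log N\rceil,\qquad M=\lceil(\log N)/\omega\rceil,$$
$$s=\frac1{2\sqrt M},\qquad\beta=\frac s{100j^3},\qquad\varepsilon=\frac{\beta e^{-\omega}}2.$$
Both $(19j^3)^M$ and $1/\varepsilon$ are $e^{O(\omega)}$.

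Fix $x$ with $\nabla H_{1/2}(x)\ne0$, and let $\mu$ be the vector of length 5 in that direction. Let $X_0=\varepsilon X$, with $X$ from Lemma 1. Given $X_l$, apply Lemma 2 to obtain $U_l$, and put
$$X_{l+1}=\mathbb E[X_l\mid U_l],\qquad Y_l=\varepsilon\mu-X_l.$$
Every $X_l$ satisfies the hypothesis of (4).

**The remainder shrinks.** By (4) and Lemma 2,
$$\mathbb E|X_{l+1}|^2\le\tfrac12e^{-2\omega}\,\mathbb E|X_l|^2+12\varepsilon^2.$$
Thus $\mathbb E|X_M|^2\le1600dN^{-2}\varepsilon^2+24\varepsilon^2\le25\varepsilon^2$, and $\mathbb E|Y_M|^2\le100\varepsilon^2$.

**Stability persists.** Since $Y_0\in\varepsilon\Delta_\kappa$, the function $H$ is $\kappa$-stable along the support of $Y_0$. Each value of $Y_{l+1}$ is the mean of a $\beta$-regular law on the support of $Y_l$. By Lemma 4 and induction, $H_{s\sqrt l}$ is $D_l$-stable along the support of $Y_l$, where
$$D_0=\kappa,\qquad D_{l+1}=18j^3D_l+\beta\Lambda/N.$$
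In particular, $H_{1/2}$ is $D_M$-stable along the support of $Y_M$, and $D_M\le(19j^3)^M(\kappa+\beta\Lambda/N)$.

**Combining the estimates.** By (2), $|\nabla^2H_{1/2}|\le2\Lambda$. Taylor's theorem gives
$$\langle\nabla H_{1/2}(x),Y_M\rangle\le D_M+\Lambda|Y_M|^2.$$
We have $\mathbb EY_M=\varepsilon\mu-\mathbb EX_0$. By (4) and the choice of $\mu$, the left side has expectation at least $1.5\,\varepsilon|\nabla H_{1/2}(x)|$. Therefore
$$|\nabla H_{1/2}(x)|\le\frac{D_M}\varepsilon+100\varepsilon\Lambda\le e^{O(\omega)}\kappa+\Big(\frac{e^{O(\omega)}}N+100\varepsilon\Big)\Lambda.$$
For $d_0$ large enough, the coefficient of $\Lambda$ is at most $1/4$. ∎

Applying Lemma 5 at all scales removes the Lipschitz assumption.

**Lemma 6.** *If $F$ is bounded, Borel and $\Delta$-stable, then $|\nabla F_s|\le\kappa Q_d/s$ for all $0<s\le1$.*

*Proof.* The quantity $\Gamma=\sup_{0<s\le1}\sup_xs|\nabla F_s(x)|$ is finite, being at most $\sup|F|$.

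Fix $s$ and put $H(x)=F_{s/2}(sx)$. This function is $2\Gamma$-Lipschitz, and it is $\Delta$-stable because $s\Delta\subseteq\Delta$. Moreover, $F_s(sx)=H_{\sqrt3/2}(x)$ is a further smoothing of $H_{1/2}$. Lemma 5 gives $s|\nabla F_s|\le\kappa Q_d+\Gamma/2$. Taking the supremum yields $\Gamma\le2\kappa Q_d$. ∎

### C.5 FROM GRADIENTS TO CONCENTRATION

Let $r\ge1$. Suppose that $A$ and the complement $E$ of $A+\Delta_r+\eta B$ both have probability at least $p$. With Euclidean distance, define
$$F(x)=\min\Big\{r,\ \inf_{t=0,1,2,\dots}\Big(t+\frac r\eta\operatorname{dist}(x,A+\Delta_t)\Big)\Big\}.$$
This function is $\Delta$-stable and $(r/\eta)$-Lipschitz. It equals 0 on $A$ and $r$ on $E$. For $s=\eta/(4\sqrt d)$, we have $|F-F_s|\le r/4$.

By Lemma 6, $|\nabla F_u|\le\Gamma\max(1,1/u)$ for all $u>0$, with $\Gamma=\kappa Q_d$. Realize $Z$ as $W_1$ for a Brownian motion $W$ independent of $Z'$. Then
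$$\mathcal M_t=F_{\sqrt{1+s^2-t}}\big(g(Z')+W_t\big),\qquad0\le t\le1,$$
is a martingale ending at $F_s(\mathbf x)$. Its quadratic variation is at most $\Gamma^2(1+2\log(1/s))$. Its initial value is a $\Gamma L$-Lipschitz function of $Z'$.

The exponential martingale bound and Gaussian concentration show that $F_s(\mathbf x)$ is subgaussian about its mean, with variance proxy
$$v=\Gamma^2\big(L^2+1+2\log(1/s)\big).$$
The events $F_s(\mathbf x)\le r/4$ and $F_s(\mathbf x)\ge3r/4$ both have probability at least $p$. One of them requires a deviation of at least $r/4$ from the mean. Hence
$$r^2\le32\,v\log(1/p).$$
After absorbing the factor $\sqrt{\log d}$ into $Q_d$, this contradicts the assumed lower bound on $r$. This completes the proof of Theorem 1. ∎

## D INDEPENDENT FEATURES (THEOREM 2)

In Appendix D.1 we transfer a convex witness for $\kappa$ to the cube. In Appendix D.2 we pass from Gaussian space to the cube by taking signs, and from the cube to all product distributions by symmetrization.

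### D.1 TWO DISTANT SETS

Let $r_1=72000$. If $\kappa<2r_1$, two opposite half-cubes suffice. Otherwise, choose $C\in\mathcal C$ and $|\mu|\le5$ with $\mu\notin C+\Delta_{\kappa-1}$.

Obtain $\mu'$ by setting to zero the coordinates of $\mu$ that exceed $1/24$ in absolute value. There are at most $14400$ of them, so $\mu-\mu'\in\Delta_{r_1}$. Put
$$A_\pm=\{x\in\{-1,1\}^d:\|x\mp12\mu'\|_C\le12\}.$$
By (3) and Markov's inequality, $A_\pm$ has probability at least $1/2$ under the product law with mean $\pm12\mu'$. The density of this law with respect to the uniform law has second moment $\prod_i(1+144\mu_i'^2)\le e^{3600}$. By Cauchy–Schwarz, both sets have uniform measure at least $e^{-3600}/4$.

Suppose that $x\in A_+$ and $x'\in A_-$ are at distance $t$. Then $x-x'$ lies both in $2\Delta_t$ and in $24\mu'+24C$. It follows that $\mu\in C+\Delta_{t+r_1}$. Hence $t\ge\kappa-r_1\ge\kappa/2$, which proves (a).

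### D.2 CONCENTRATION

**The cube.** Put $p'=p^2/4$ and $\eta=1/(2d)$. Let $A_1,A_2\subseteq\{-1,1\}^d$ have uniform measure at least $p'$, and set
$$\widetilde A=\{z:\operatorname{sign}z\in A_1,\ \min_i|z_i|>\eta\}.$$
Gaussian signs and magnitudes are independent, so $\gamma(\widetilde A)\ge p'(1-d\eta)=p'/2$.

By Theorem 1(b), there is $r_0\le\kappa Q_d\sqrt{\log(1/p)}$, independent of the two sets, with $\gamma(\widetilde A+\Delta_{r_0}+\eta B)\ge1-p'/2$. This set therefore contains a point whose signs lie in $A_2$. Outside the $r_0$ edited sets, a perturbation of size $\eta$ changes no sign of a point of $\widetilde A$. Thus $\operatorname{dist}_{\mathcal S}(A_1,A_2)\le r_0$.

Consequently, a function on the cube that is 1-Lipschitz for $\operatorname{dist}_{\mathcal S}$ is within $r_0$ of its median with probability at least $1-2p'$.

**General product distributions.** Let $F=\operatorname{dist}_{\mathcal S}(\cdot,A)$. Take an independent copy $\mathbf x'$ of $\mathbf x$ and independent uniform signs $\epsilon$. Let $\mathbf x^\epsilon$ take its $i$th coordinate from $\mathbf x$ if $\epsilon_i=1$, and from $\mathbf x'$ otherwise.

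Given $\mathbf x$ and $\mathbf x'$, the map $\epsilon\mapsto F(\mathbf x^\epsilon)$ is 1-Lipschitz. Therefore
$$\mathbb P\big(|F(\mathbf x^\epsilon)-F(\mathbf x^{-\epsilon})|>2r_0\big)\le4p'=p^2.$$
The vectors $\mathbf x^\epsilon$ and $\mathbf x^{-\epsilon}$ are independent copies of $\mathbf x$. So the left side is at least $\mathbb P(\mathbf x\in A)\,\mathbb P(F(\mathbf x)>2r_0)$. This gives $\mathbb P(F(\mathbf x)>2r_0)\le p$ and completes the proof of Theorem 2. ∎

## E SUBMATRIX ATTACKS (THEOREM 3)

We bound the covering budget in Appendix E.1 and show that the exponent is optimal in Appendix E.2.

### E.1 THE COVERING BUDGET

Put $h=100\log n$ and $m_0=\lceil100hn^{2/3}\rceil$. Take $n$ large enough that $hn^{-1/3}\le1$. Let $\mathcal S$ consist of all submatrices with at most $m_0$ rows and $m_0$ columns. We show that $\kappa\le6$.

Fix $C\in\mathcal C$ and a matrix $\mu$ with $|\mu|\le5$. Write $\mu=\mu^{\rm big}+\theta$, where $\mu^{\rm big}$ consists of the entries exceeding $n^{-2/3}$ in absolute value.

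**Large entries.** Their absolute values sum to at most $25n^{2/3}$. Keep each such entry $\mu_e$ independently with probability $\min(1,h|\mu_e|)$, and divide it by that probability. Call the result $\delta^{(1)}$.

Its entries are at most 5 in absolute value, and the expected number kept is at most $25hn^{2/3}$. An entry kept with probability less than 1 has size $1/h$ when kept. So (3) gives $\mathbb E\|\delta^{(1)}-\mu^{\rm big}\|_C\le3/h$.

**Small entries.** Select rows and columns by independent Bernoulli variables $\xi_i$ and $\zeta_j$ with means
$$a_i=\min\{1,h(n^{-1/3}+n^{1/6}|\theta_{i\cdot}|)\},\qquad b_j=\min\{1,h(n^{-1/3}+n^{1/6}|\theta_{\cdot j}|)\}.$$
By Cauchy–Schwarz, each of $\sum_ia_i$ and $\sum_jb_j$ is at most $6hn^{2/3}$. Put
$$\theta'_{ij}=\zeta_j\theta_{ij}/b_j,\qquad\delta^{(2)}_{ij}=\xi_i\theta'_{ij}/a_i.$$
The entries of $\delta^{(2)}$ are at most $h^{-2}$ in absolute value.

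Matrices supported on distinct columns are orthogonal, and $|\theta_{\cdot j}|/b_j\le1/h$ whenever $b_j<1$. So (3) gives $\mathbb E\|\theta'-\theta\|_C\le3/h$.

For a row with $a_i<1$, let $v_i=\theta'_{i\cdot}/a_i$, viewed as a matrix supported on that row. Then
$$h^3|v_i|^2=h^3\sum_j\frac{\zeta_j\theta_{ij}^2}{a_i^2b_j^2}$$
is a sum of independent variables in $[0,1]$. Its mean is at most 1, because $a_i\ge hn^{1/6}|\theta_{i\cdot}|$ and $b_j\ge hn^{-1/3}$. Hence $\mathbb E\exp(h^3|v_i|^2)\le e^{e-1}$, and
$$\mathbb E\max_i|v_i|^2\le(\log n+2)/h^3\le h^{-2}.$$
Applying (3) conditionally on $\zeta$ gives $\mathbb E\|\delta^{(2)}-\theta'\|_C\le3/h$.

**Combining the estimates.** We have $\mathbb E\|\delta^{(1)}+\delta^{(2)}-\mu\|_C\le9/h<0.1$. The total number of kept entries, selected rows and selected columns has mean at most $0.37m_0$. By Markov's inequality, some outcome has error at most 1 and total count at most $m_0$.

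For this outcome, $\delta^{(1)}\in\Delta_5$ and $\delta^{(2)}\in\Delta_1$. Thus $\mu\in C+\Delta_6$, and $\kappa\le6$.

By Theorem 2(b), $r=n^{o(1)}$ edits reach $A$ with probability at least $1-p$. All of them lie in one submatrix with at most $rm_0=n^{2/3+o(1)}$ rows and columns.

### E.2 OPTIMALITY OF THE EXPONENT

Let the entries be uniform signs, and let $m\ge1$. Let $G$ be the event that every submatrix with at most $m$ rows and $m$ columns has sum at most $4m^{3/2}\sqrt{\log n}$ in absolute value. Hoeffding's inequality and a union bound give
$$\mathbb P(G^c)\le2(n+1)^{2m}n^{-8m}\le2n^{-4}.$$

Let $A_\pm$ be the intersection of $G$ with the event $\pm\sum_{i,j}x_{ij}\ge n/100$. By the central limit theorem, both have probability at least $0.49$ for large $n$.

If a point of $A_+$ and a point of $A_-$ differ only inside one such submatrix, then $n/50\le8m^{3/2}\sqrt{\log n}$. This is impossible when $m\le c\,n^{2/3}/(\log n)^{1/3}$ for a small universal $c$. This completes the proof of Theorem 3. ∎
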